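# Sparse Newton on Pixel Grids: Generic Non-Uniqueness and Sparsity Lower Bounds for Quadratic Optimal Transport

Claude

*Autonomous unpublished manuscript*

## Abstract

The PINS solver for optimal transport (OT) keeps about $2n$ entries of the $n\times n$ transport plan in its Newton matrix. This budget is justified when the optimal plan is unique, as it is for almost every cost. We show that on a square grid of $n\ge4$ pixels with squared Euclidean cost, the optimal plan is **non-unique for almost every pair of images**.

For almost every pair, exact PINS with a rank-one start converges to a plan with between $(2+1/\kappa)n-4\sqrt n$ and $(2\sqrt n-1)^2$ nonzeros, where $\kappa$ is the peak-to-mean intensity ratio. Both leading constants are sharp. The extra entries also carry mass. After exponential noise of any fixed level is added to two arbitrary images, with probability $1-O(1/n)$ every exact outer iterate is at $\ell_1$ distance at least $c$ from all matrices with $(2+c)n$ nonzeros. Here $c>0$ depends only on the noise level. Once the entropic blur is below one pixel, a Newton step truncated to that budget has local contraction factor at least $1-O(n^{-1/2}\log^3n)$.

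Conversely, $(2\sqrt n-1)^2$ entries give an error that decays geometrically in the outer iteration, with no assumption on uniqueness, optimality gap or warm-up. This budget and its decay rate are optimal in the worst case.

## 1 Introduction

Sparse Newton methods solve OT problems to high accuracy by exploiting the near-sparsity of entropic plans [1–4]. Images with squared Euclidean cost, as in the DOTmark benchmark [5], are a standard test for these methods.

We study this setting. Let $s\ge2$, $n=s^2$ and $G=\{0,\dots,s-1\}^2$. Given positive probability vectors $a,b$ on $G$ and a pixel width $h>0$, the problem is

$$
\min_{X\ge0}\ \sum_{x,y\in G}h^2|x-y|^2X_{xy}\quad\text{s.t.}\quad X\mathbf 1=a,\quad X^\top\mathbf 1=b. \tag{1}
$$

The PINS method of Wu, Liang and Yang [1] solves a sequence of entropic proximal subproblems by Sinkhorn and sparse Newton steps. Their Theorem 4.2 approximates the coupling block of each Hessian by a matrix with $2n-1$ nonzeros, and their implementation takes its threshold from this bound. Two features of the theorem matter for (1):

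(i) *Uniqueness.* It assumes a unique optimal plan. This holds for generic costs, but in (1) the cost is fixed and only the marginals vary.

(ii) *Instance-dependent constants.* Its error involves the gap to the second-best vertex and the length of a Sinkhorn warm-up.

This leads to the following question:

*How many Hessian entries does PINS need on images?*

We determine the worst-case answer exactly and show that $2n-1$ fails on almost every input.

**Lower bounds.** For almost every $(a,b)$, problem (1) has more than one solution, and we give a sharp lower bound on the number of entries its solutions use (Theorem 4.1). For images with exponential noise, a constant amount of mass lies outside any $(2+c)n$ entries at every exact outer iterate, with high probability (Theorem 4.2).

**Upper bound.** With a rank-one start, fewer than $4n$ entries approximate every inner iterate of the $k$-th subproblem to relative error $3e^{-kh^2/\eta}$, once $k\ge\eta/h^2$ (Theorem 4.3). Here $\eta$ is the regularization parameter. Theorem 4.4 converts the lower and upper bounds into local Newton rates.

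**Examples.** Three explicit families show that the support bounds and the exponent cannot be improved (Section 5).

## 2 Related Works

**Sparse Newton methods.** The sparsity theorem of [1] builds on Tang et al. [2] and on Weed's estimate [6]. The closest result without uniqueness is also in [2]. It expresses Hessian sparsity through the support of the optimal face, and bounds that support by $(1+o(1))n^{3/2}$ when no $2\times2$ submatrix of the cost is tied. Pixel grids have such ties. Other methods choose the threshold adaptively [3, 4]. Our $\ell_1$ lower bound holds for every rule for selecting or reweighting entries.

**Uniqueness in discrete OT.** Quadratic OT has a unique solution almost surely when the source points are sampled from a continuous distribution [7]. In general, the dimension of the optimal face is the cycle rank of its support; see, for example, [8]. It is easy to find particular grid instances with ties. To our knowledge, it has not been shown before that generic marginals force them.

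**Tools.** The coordinate $x+y$ is Minty's parametrization [9], which has been applied to regularized OT in [10, 11]. It immediately gives the count $(2s-1)^2$ for exact optimal plans. What Theorem 4.3 adds is a bound for all diagonal scalings of the kernel. Integer subgradients are studied in discrete convex analysis, where they can fail to exist in dimension three [12]. Our proof of Theorem 4.2 uses the local-modification idea behind Kesten's pattern theorem [13].

## 3 Methodology

### 3.1 PINS on a grid

Call $X$ a *$\beta$-scaling* if $X_{xy}=u_xv_ye^{\beta x\cdot y}$ for positive vectors $u,v$. Such a matrix satisfies

$$
X_{xy}X_{x'y'}=e^{\beta(x-x')\cdot(y-y')}X_{xy'}X_{x'y}. \tag{2}
$$

Let $X_\beta$ be the unique $\beta$-scaling with marginals $a,b$.

Each outer step of PINS multiplies the current plan entrywise by $e^{-h^2|x-y|^2/\eta}$ and rescales its rows and columns. We assume that the starting matrix is positive and has rank one, for example $ab^\top$. Every plan formed in the $k$-th subproblem, $k\ge1$, is then a $\beta_k$-scaling with

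$$
\beta_k=2kh^2/\eta .
$$

This holds however inexact the earlier solves were. The exact outer iterate is $X_{\beta_k}$.

As $\beta\to\infty$, the plan $X_\beta$ converges to the optimal plan $X_\infty$ of maximum entropy [14, Proposition 4.1]. Entropy has infinite slope at zero, so $\operatorname{supp}X_\infty$ is the union of the supports of all optimal plans.

### 3.2 Sparsification error and local rate

At $X=X_\beta$, the dual Hessian is $-\eta^{-1}\mathcal H(X)$, where

$$
\mathcal H(Y)=\begin{bmatrix}\operatorname{diag}a&Y\\Y^\top&\operatorname{diag}b\end{bmatrix}.
$$

Let $\operatorname{tail}_M(X)$ be the sum of all but the $\lfloor M\rfloor$ largest entries of $X$. It equals the entrywise $\ell_1$ distance from $X$ to the matrices with at most $M$ nonzeros. The smallest Hessian error with $M$ coupling entries is therefore $2\eta^{-1}\operatorname{tail}_M(X)$.

For a pattern $\Pi\subsetneq G\times G$, let $Y$ equal $X$ on $\Pi$ and zero elsewhere. At the solution, the unit-step sparse Newton map has Jacobian $I-\mathcal H(Y)^{-1}\mathcal H(X)$. It has eigenvalue one along $(\mathbf 1,-\mathbf 1)$, a direction that does not change the plan. The *local contraction factor* $r(\beta,\Pi)$ is the largest modulus of its other eigenvalues.

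## 4 Theoretical Results

**Notation.** We regard a set of matrix entries as a bipartite graph on $n$ rows and $n$ columns. The vector $w=(a,b)$ assigns masses to these $2n$ vertices, and $\kappa=n\|w\|_\infty$.

The pair $(a,b)$ is *nondegenerate* if $a(I)\ne b(J)$ for all nonempty proper subsets $I,J\subset G$. This excludes finitely many hyperplanes. It implies that every feasible plan has connected support.

### 4.1 Generic non-uniqueness

**Theorem 4.1.** *If $(a,b)$ is nondegenerate, then*

$$
\max\{2n,\ (2+1/\kappa)n-4s\}\ \le\ |\operatorname{supp}X_\infty|\ \le\ (2s-1)^2 .
$$

*In particular, the optimal face of (1) has dimension at least $\max\{1,\,n/\kappa-4s\}$.*

*Proof sketch.* Connectivity lets us take integer dual potentials. In the plane, the convex envelope of such a potential has an integer gradient on every cell. Each edge between two cells then produces a four-cycle in the support, and Euler's formula counts these cycles. See Appendix B. ∎

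Theorem 4.2 of [1] is not contradicted. Its uniqueness hypothesis holds only on a null set of image pairs.

### 4.2 A lower bound at every outer iteration

A large support would be harmless if the extra entries were tiny. To exclude this, fix a noise level $\sigma>0$ and arbitrary reference images $\bar a,\bar b\in[0,1]^G$. Let

$$
a\propto\bar a+\sigma\xi,\qquad b\propto\bar b+\sigma\xi', \tag{3}
$$

where all coordinates of $\xi,\xi'$ are independent standard exponentials. Taking $\bar a=\bar b=0$ gives the uniform distribution on all pairs of marginals.

**Theorem 4.2.** *For each $\sigma>0$ there is $c=c(\sigma)>0$ such that, under (3), with probability at least $1-1/(cn)$,*

$$
\operatorname{tail}_{(2+c)n}(X_\beta)\ge c\qquad\text{for all }\beta\in(0,\infty].
$$

*Proof sketch.* The support contains $\Omega(n)$ well-separated four-cycles. Brightening the four pixels of a cycle preserves the support and forces mass onto all four entries. A counting argument shows that many cycles are already bright in a typical sample. A volume estimate shows that the large entries form a graph with few components. These two facts settle $\beta=\infty$, and we then transfer the bound to finite $\beta$. See Appendix C. ∎

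The same event covers every $k$ and every $\eta$, so tuning the regularization cannot remove the error. An inexact iterate within $c/2$ of the exact one in $\ell_1$ has tail at least $c/2$.

### 4.3 The worst-case budget

**Theorem 4.3.** *For $\beta>0$, every $\beta$-scaling $X$ satisfies*

$$
\operatorname{tail}_{(2s-1)^2}(X)\le\frac{\|X\|_1}{2}\sum_{z\in\mathbb Z^2\setminus\{0\}}e^{-\beta|z|^2/2}.
$$

*For $\beta\ge2$, the right side is at most $3e^{-\beta/2}\|X\|_1$.*

*Proof.* Group the entries by the value of $x+y$. There are $(2s-1)^2$ groups. Select a largest entry $(x^*,y^*)$ in each group, and call $x-x^*$ the *offset* of an entry $(x,y)$ in that group. Let $p(z)$ be the total mass with offset $z$.

Fix $z\neq0$. An entry with offset $\pm z$ and its selected entry form a pair $\{(x,y),(x+z,y-z)\}$. Different entries give different pairs. Summing over all pairs of this form and using (2),

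$$
\begin{aligned}
p(z)+p(-z)&\le\sum\sqrt{X_{xy}X_{x+z,y-z}}\\
&=e^{-\beta|z|^2/2}\sum\sqrt{X_{x,y-z}X_{x+z,y}}\ \le\ e^{-\beta|z|^2/2}\|X\|_1 .
\end{aligned}\tag{4}
$$

Summing over $z$ proves the first claim. The second follows from $\sum_{z\ne0}e^{1-|z|^2}<6$. ∎

Since the marginals of $X$ are arbitrary, the bound holds throughout both the Sinkhorn and the Newton phases.

### 4.4 Consequences for the Newton step

**Theorem 4.4.**

(i) *If $1\le\beta<\infty$, $|\Pi|\le M$ and $\operatorname{tail}_M(X_\beta)\ge\varepsilon>0$, then*

$$
r(\beta,\Pi)\ge1-\frac{128\kappa^3}{\varepsilon^3\sqrt n}.
$$

(ii) *Under (3), with probability $1-O_\sigma(1/n)$, we have $r(\beta,\Pi)\ge1-O_\sigma(n^{-1/2}\log^3n)$ for all $1\le\beta<\infty$ and all $|\Pi|\le(2+c)n$. Here $c$ is the constant of Theorem 4.2.*

(iii) *If $(a,b)$ is nondegenerate and $\Pi$ consists of the $(2s-1)^2$ largest entries of $X_\beta$, then $r(\beta,\Pi)=O_{a,b}(e^{-\beta/2})$ as $\beta\to\infty$.*

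*Proof sketch.* Discarding entries while keeping the diagonal adds curvature along slowly varying potentials, where the true Hessian has very little. A coordinate function serves as the test vector. See Appendix D. ∎

On large noisy images, raising the budget from $2n$ to $4n$ thus changes the late-stage local rate from nearly one to nearly zero.

## 5 Extremal Examples

Call $T\subset G\times G$ a *tight graph* if it has no isolated vertex and there are $\varphi,\psi:G\to\mathbb Z$ with

$$
\varphi(x)+\psi(y)\ge x\cdot y,\qquad\text{with equality exactly on }T.
$$

Problem (1) is equivalent to maximizing $\sum X_{xy}\,x\cdot y$. Complementary slackness therefore gives the following fact.

> **(F)** If some feasible plan has support equal to a tight graph $T$, then the optimal plans are the feasible plans supported in $T$, and $\operatorname{supp}X_\infty=T$.

Tight graphs are connected (Appendix B). Hence the marginals of the probability matrices with support $T$ form an open set of pairs $(a,b)$.

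### 5.1 A half-pixel shift attains the upper bound

**Proposition 5.1.** *On a nonempty open set of pairs, $|\operatorname{supp}X_\infty|=(2s-1)^2$. For one such pair, $\kappa<2$ and $\operatorname{tail}_M(X_\infty)=1-M/(2s-1)^2$ for every integer $0\le M\le(2s-1)^2$.*

*Proof.* Take $\varphi(x)=\sum_ix_i(x_i+1)/2$ and $\psi(y)=\sum_iy_i(y_i-1)/2$. Then

$$
\varphi(x)+\psi(y)-x\cdot y=\tfrac12\sum_i(y_i-x_i)(y_i-x_i-1).
$$

So $T=\{(x,y):y-x\in\{0,1\}^2\}$ is a tight graph with $(2s-1)^2$ edges. The uniform distribution on $T$ has the largest entropy among all distributions on $T$. By (F), it equals $X_\infty$ for its own marginals, and these have $\kappa=4n/(2s-1)^2<2$. ∎

Here a budget of $2n-1$ asymptotically discards half the mass. By Theorem 4.4(i), any budget of at most $(1-\delta)(2s-1)^2$ gives $r\ge1-O(\delta^{-3}n^{-1/2})$ for all large $\beta$.

### 5.2 Rotated lattices attain the lower bound

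**Proposition 5.2.** *Fix $\kappa_0>1$ and $\delta>0$. For all large $s$, a nonempty open set of pairs satisfies $\kappa\le\kappa_0$ and $|\operatorname{supp}X_\infty|\le(2+1/\kappa_0+\delta)n$.*

*Proof.* For odd $\ell\ge1$, let $\Lambda_\ell$ be the lattice spanned by $(\ell,1)$ and $(-1,\ell)$. Its points have even squared norm. Its Voronoi cells are squares of area $\ell^2+1$, whose only integer boundary points are their four corners.

Fix an odd $L$ and $\theta\in(1/\kappa_0,1)$. Let $W\subset G$ consist of the points of $\Lambda_1$ with $y_1\le\theta s$ and the points of $\Lambda_L$ with $y_1>\theta s$. Define

$$
\Phi(p)=\max_{y\in W}\big(p\cdot y-\tfrac12|y|^2\big)=\tfrac12|p|^2-\tfrac12\operatorname{dist}(p,W)^2 .
$$

Set $\varphi=\Phi|_G$ and $\psi(y)=\max_{x\in G}(x\cdot y-\varphi(x))$. Every column has a tight pair by definition, and every row is tight with its nearest points in $W$. We thus obtain a tight graph $T$.

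Since $\psi(y)\ge|y|^2-\varphi(y)\ge|y|^2/2$, tight pairs satisfy $|x-y|\le\operatorname{dist}(x,W)=O(L)$. The rows within distance $O(L)$ of the boundary or of the line $x_1=\theta s$ therefore contribute $O_L(s)$ edges.

For any other row $x$, the Voronoi cells containing $x$ are cells of a single lattice $\Lambda_\ell$, with corners in $G$. If $(x,y)\in T$, the subgradient inequality for $y$ at $x$ holds at these corners, and hence in a neighborhood of $x$. The neighbors of $x$ are thus exactly the integer points of $\partial\Phi(x)$, the convex hull of the nearest points of $W$.

A row inside a cell has degree one. A row at a corner has degree $\ell^2+4$ by Pick's formula, and corners have density $1/(\ell^2+1)$. The mean degree is therefore $2+2/(\ell^2+1)$, which gives

$$
|T|\le(2+\theta+2/L^2)n+O_L(s).
$$

In the $\Lambda_1$ region, $(x,x)\in T$ for at least $\theta n-O_L(s)>n/\kappa_0$ rows. Take the uniform distribution on these entries and mix in a small multiple of the uniform distribution on $T$. The result has support $T$ and $\kappa<\kappa_0$. Apply (F), with $\theta$ close to $1/\kappa_0$ and $L$ large. ∎

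### 5.3 The Gaussian kernel attains the exponent

**Proposition 5.3.** *For each $\beta\ge2$, some pair $(a,b)$ satisfies $\operatorname{tail}_{(2s-1)^2}(X_\beta)\ge\frac15e^{-\beta/2}$.*

*Proof.* Use the marginals of the $\beta$-scaling $X_{xy}=e^{-\beta|x-y|^2/2}/Z$. Its normalizing constant satisfies $Z\le n\sum_ze^{-|z|^2}<3.2n$. Exactly $(2s-1)^2+n-1$ entries have $|x-y|\le1$. The tail is therefore at least $(n-1)e^{-\beta/2}/(3.2n)$, and $n\ge4$. ∎

## 6 Conclusion

For quadratic OT on a full pixel grid, generic marginals force a non-unique optimal plan. The entropic proximal loop selects a solution of maximal support, and on noisy images it typically places a constant amount of mass beyond any $2n-1$ entries. The smallest budget for which the sparsification error vanishes along the outer loop on every image pair is exactly $(2\sqrt n-1)^2$.

## References

[1] D. Wu, L. Liang, H. Yang. PINS: Proximal iterations with sparse Newton and Sinkhorn for optimal transport. arXiv:2502.03749.

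[2] X. Tang, M. Shavlovsky, H. Rahmanian, E. Tardini, K. K. Thekumparampil, T. Xiao, L. Ying. Accelerating Sinkhorn algorithm with sparse Newton iterations. ICLR, 2024.

[3] Z. Tang, Y. Qiu. Safe and sparse Newton method for entropic-regularized optimal transport. NeurIPS, 2024.

[4] J. Pan, J. Li, S. Dai, M. Yan. Inexact Bregman sparse Newton method for efficient optimal transport. arXiv:2603.07156.

[5] J. Schrieber, D. Schuhmacher, C. Gottschlich. DOTmark: A benchmark for discrete optimal transport. IEEE Access 5, 2017.

[6] J. Weed. An explicit analysis of the entropic penalty in linear programming. COLT, 2018.

[7] W. Xia, Q. Ding, J. Liang, X. Zhang. Dual-guided hierarchical edge localization for large-scale optimal transport across dimensions. arXiv:2609.13010.

[8] S. Yoshizawa. Topology and information in regularized transport on graphs. arXiv:2611.09968.

[9] G. J. Minty. Monotone (nonlinear) operators in Hilbert space. Duke Math. J. 29, 1962.

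[10] G. Carlier, P. Pegon, L. Tamanini. Convergence rate of general entropic optimal transport costs. Calc. Var. PDE 62, 2023.

[11] J. Wiesel, X. Xu. Sparsity of quadratically regularized optimal transport: Bounds on concentration and bias. arXiv:2410.03425.

[12] K. Murota, A. Tamura. Integrality of subgradients and biconjugates of integrally convex functions. arXiv:1806.00992.

[13] H. Kesten. On the number of self-avoiding walks. J. Math. Phys. 4, 1963.

[14] G. Peyré, M. Cuturi. Computational optimal transport. Found. Trends Mach. Learn. 11, 2019.

[15] A. J. Goldman, A. W. Tucker. Theory of linear programming. In *Linear Inequalities and Related Systems*, 1956.

[16] G. E. Andrews. A lower bound for the volume of strictly convex bodies with many boundary lattice points. Trans. Amer. Math. Soc. 106, 1963.

## A Limitations

The lower bounds concern positive marginals on a full planar grid. Masked images and degenerate pairs, such as $a=b$ or some quantized images, are not covered by Theorem 4.1. The constant in Theorem 4.2 is very small, and we do not determine the exact typical budget between $2n$ and $4n$.

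Theorem 4.4 concerns the linearized step with a truncated coupling block and the exact diagonal. Its lower bounds persist for step sizes below one. They do not cover reweighted matrices or the use of the sparse matrix as a preconditioner.

## B Proof of Theorem 4.1

By strict complementarity [15], some optimal dual pair is tight exactly on $\operatorname{supp}X_\infty$. For nondegenerate marginals this graph is connected, so normalizing $\varphi(0)=0$ makes both potentials integer valued. Thus $\operatorname{supp}X_\infty$ is a tight graph.

Any two edges of a tight graph $T$ satisfy $(x-x')\cdot(y-y')\ge0$, by adding the dual inequalities at $(x,y')$ and $(x',y)$. Hence $x+y$ is injective on $T$, and

$$
|T|\le(2s-1)^2<4n. \tag{5}
$$

**Lemma B.1.** *For every tight graph $T$ there is a subdivision $\mathcal S$ of $[0,s-1]^2$ into convex lattice polygons with the following properties. Each column $y$ has a face $P_y$ of $\mathcal S$ (a vertex, an edge or a polygon) such that $(x,y)\in T$ if and only if $x\in P_y$. Each polygon equals $P_y$ for exactly one $y\in G$.*

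*Proof.* No row is isolated, so $\varphi(x)=\max_{y\in G}(x\cdot y-\psi(y))$. Thus $\varphi$ agrees on $G$ with its convex envelope $\bar\varphi$, and

$$
0\le\varphi(x+e_i)-\varphi(x)\le s-1\qquad(x,\,x+e_i\in G). \tag{6}
$$

Let $\mathcal S$ be the subdivision into the maximal domains of linearity of $\bar\varphi$. No column is isolated, so $p\mapsto p\cdot y-\psi(y)$ supports $\bar\varphi$. Its contact set $P_y$ is a face with the stated property.

Let $P$ be a polygon of $\mathcal S$, with gradient $y$. It contains a lattice triangle of area $1/2$, whose edge vectors generate $\mathbb Z^2$. Since $\varphi$ is integer valued, $y\in\mathbb Z^2$.

The polygon has a corner $x$ with $x_i>0$. There the subgradient inequality and (6) give $y_i\ge\varphi(x)-\varphi(x-e_i)\ge0$. A corner with $x_i<s-1$ similarly gives $y_i\le s-1$. Therefore $y\in G$ and $P=P_y$. The gradient determines $y$ uniquely. ∎

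**The core.** Let $T_0$ be the subgraph of $T$ induced by the rows that are vertices of $\mathcal S$ and the columns whose faces are polygons. It is the vertex–polygon incidence graph of $\mathcal S$, so it is connected.

Suppose $\mathcal S$ has $E$ interior edges and $E_\partial$ boundary edges. Counting the sides of the polygons shows that $T_0$ has $2E+E_\partial$ edges. By Euler's formula it has $E+E_\partial+1$ vertices.

Every vertex outside the core has one or two neighbors in the core. In particular, $T$ is connected. It has two exactly when it is a column whose face is an edge, or a row in the relative interior of an interior edge. Let $m_2$ count these vertices. Then

$$
|T|-2n\ge E-1+m_2. \tag{7}
$$

**Proof of the theorem.** The upper bound is (5). If $E=0$, then $\varphi$ is affine with some gradient $y^0\in G$. The face of a horizontal neighbor of $y^0$ is then a side of the square, so $m_2\ge1$. Hence (7) always gives $|T|\ge2n$.

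Let $\nu$ be the number of vertices of degree at least two in $T$. Such a vertex lies in the core, is counted by $m_2$, or is one of the $4(s-1)-E_\partial$ rows in the relative interior of a boundary edge. Thus $\nu\le E+m_2+4s-3$, and (7) gives

$$
|T|\ge2n+\nu-4s+2 .
$$

Since $T$ is connected and has more than two vertices, these $\nu$ vertices cover every edge. Their total mass is therefore at least one, so $\nu\ge n/\kappa$.

Finally, the marginal constraints have rank $2n-1$ on a connected graph. By (F), the optimal face has dimension $|T|-2n+1$. ∎

## C Proof of Theorem 4.2

All constants in this appendix depend only on $\sigma$. We may assume that $n$ is large, since decreasing $c$ makes the theorem vacuous for bounded $n$.

Write $A=\bar a/\sigma+\xi$ and $B=\bar b/\sigma+\xi'$, and let $|A|,|B|$ denote their sums. Put $R=2+1/\sigma$ and $K=8R^2$. Call a sample *regular* if it is nondegenerate and

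$$
n/2\le|A|,|B|\le Rn,\qquad\|w\|_2^2\le K/n .
$$

Chebyshev's inequality, applied to $|A|$, $|B|$ and $\|A\|_2^2+\|B\|_2^2$, shows that a sample is regular with probability $1-O(1/n)$. For a regular sample, Cauchy–Schwarz shows that every vertex set $V$ satisfies

$$
|V|\ge n\,w(V)^2/K. \tag{8}
$$

### C.1 Many separated cycles

**Lemma C.1.** *There is $c_1>0$ such that, for every regular sample, $T=\operatorname{supp}X_\infty$ contains $m=\lceil c_1n\rceil$ four-cycles whose closed neighborhoods in $T$ are pairwise disjoint.*

*Proof.* We use the notation of Appendix B.

*Step 1: there are many interior edges.* For an edge $e$ of $\mathcal S$, let $i_e$ count the rows in its relative interior, and let $j_e$ count the columns with $P_y=e$. These vertices span a complete bipartite subgraph of $T$, and $\sum_ei_ej_e\le4n$ by (5).

Every edge of $T$ that misses the core lies in one of these subgraphs. The core and the smaller side of each subgraph therefore form a vertex cover. With $E'=E+E_\partial$, its size is at most

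$$
E'+1+\sum_e\sqrt{i_ej_e}\le E'+1+2\sqrt{nE'}.
$$

A vertex cover has mass at least one, so by (8) its size is at least $n/K$. Since $E_\partial\le4s$, we obtain $E\ge c_0n$ for some $c_0>0$.

*Step 2: core degrees have a bounded second moment.* Let $d(v)$ be the degree of $v$ in $T_0$. By Lemma B.1 and its transpose, the $T$-neighbors of $v$ are all the integer points of their convex hull.

Each core neighbor is an extreme point of that hull. For a column this is immediate. For a row $x$ with core neighbor $y$, choose $p$ in the interior of $P_y$. Then $(p-x)\cdot y>(p-x)\cdot y'$ for every other neighbor $y'$ of $x$.

Andrews' theorem [16] states that a convex lattice polygon with $d$ corners has area at least an absolute positive constant times $d^3$. By Pick's formula, its number of integer points exceeds its area. Hence $d(v)^2=O(\deg_Tv)$, the case $d(v)\le2$ being trivial. By (5),

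$$
\sum_{v\in T_0}d(v)^2\le C_0n .
$$

*Step 3: selection.* Each interior edge of $\mathcal S$ gives a four-cycle in $T_0$, formed by its two endpoints and its two polygons. A vertex $v$ lies on at most $d(v)$ of these $E$ cycles.

Let $V$ consist of the core vertices with $d(v)>D$ and their core neighbors. Then $|V|\le2C_0n/D$. By Cauchy–Schwarz, at most $C_0n\sqrt{2/D}$ cycles meet $V$. For a large constant $D$, at least $c_0n/2$ cycles remain.

Each remaining cycle is within $T_0$-distance two of at most $4D(1+D+D^2)$ remaining cycles. A greedy choice gives $\Omega(n)$ cycles at pairwise $T_0$-distance at least three.

Finally, if a vertex outside the core has two core neighbors, they are the endpoints of an edge or two polygons sharing an edge. In either case they have a common core neighbor. The chosen cycles therefore have disjoint closed neighborhoods in $T$ as well. ∎

### C.2 Many cycles carry mass

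For each tight graph $T$ that admits such a family, fix one, $\mathcal C_1,\dots,\mathcal C_m$, depending only on $T$. Let $U_i$ be the set of neighbors of $\mathcal C_i$ outside it, and put $t=8/m$. Call $\mathcal C_i$ *bright* if

$$
t\le w_v\le6t\quad\text{and}\quad w(U_i)\le w_v/2\qquad\text{for all four }v\in\mathcal C_i .
$$

On a four-cycle of $T$ we have $(x-x')\cdot(y-y')=0$. Passing to the limit in (2) shows that the corresponding $2\times2$ block of $X_\infty$ has rank one. If the cycle is bright, the row and column sums of this block are at least $t/2$, and its total is at most $12t$. Hence

$$
\text{all four entries of a bright cycle are at least }\frac{(t/2)^2}{12t}=\frac1{6m}\ge\frac1{3n}. \tag{9}
$$

**Lemma C.2.** *Let $\lambda=64R/c_1$ and $j=\lfloor me^{-\lambda}/32\rfloor$. The probability that the sample is regular and has at most $j$ bright cycles is at most $4^{-j}$.*

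*Proof.* Fix $T$. Let $\Omega_T$ be the event $\operatorname{supp}X_\infty=T$, and let $\mathcal B\subset\Omega_T$ be the set of regular samples with at most $j$ bright cycles.

Call $\mathcal C_i$ *dim* if $w(\mathcal C_i\cup U_i)\le t/2$. The total vertex mass is two, so at least $m/2$ cycles are dim. For a set $J$ of $j$ indices, let $\mathcal B_J\subset\mathcal B$ be the event that all cycles in $J$ are dim. Then

$$
\sum_J\Pr(\mathcal B_J)\ge\binom{\lceil m/2\rceil}{j}\Pr(\mathcal B)\ge(16e^\lambda)^j\Pr(\mathcal B). \tag{10}
$$

*The modification.* Let $\mathbf 1_J$ indicate the vertices of the cycles in $J$, restricted to rows or columns as needed. Define the linear map

$$
\Psi_J(A,B)=\big(A+2t|A|\mathbf 1_J,\ B+2t|B|\mathbf 1_J\big).
$$

With $\gamma=1+4tj\in[1,2]$, the new masses are $w'=(w+2t\mathbf 1_J)/\gamma$. They are the marginals obtained from $X_\infty$ by adding $t$ to every entry of the chosen cycles and dividing by $\gamma$. By (F), $\Psi_J$ maps $\mathcal B_J$ into $\Omega_T$.

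The density of $(A,B)$ is proportional to $e^{-|A|-|B|}$ on $\{A\ge\bar a/\sigma,\ B\ge\bar b/\sigma\}$. The map $\Psi_J$ sends this set into itself and has determinant $\gamma^2\ge1$. On regular samples it increases $|A|+|B|$ by at most $8tjRn\le\lambda j$. Therefore

$$
\Pr(\Psi_J\mathcal B_J)\ge e^{-\lambda j}\Pr(\mathcal B_J). \tag{11}
$$

*Bounding overlaps.* Call a cycle *marked* if it is bright and its four masses are at most $3t$. Take a sample in $\mathcal B_J$. Every cycle in $J$ is marked for $w'$, because its new masses lie in $[t,5t/2]$ and $w'(U_i)\le t/2$. A cycle outside $J$ that is marked for $w'$ was bright for $w$, because $w=\gamma w'$ on its closed neighborhood.

Thus $w'$ has at most $2j$ marked cycles, and they include $J$. Each point of $\Omega_T$ consequently lies in at most $4^j$ of the sets $\Psi_J\mathcal B_J$.

Together with (10) and (11), this gives $16^j\Pr(\mathcal B)\le4^j\Pr(\Omega_T)$. The events $\Omega_T$ are disjoint, so summing over $T$ proves the lemma. ∎

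### C.3 The large entries form few components

**Lemma C.3.** *For each $\delta>0$ there is $\varepsilon\in(0,1/8)$ such that, for large $n$, the following holds with probability at least $1-2^{-n}$. The graph on all $2n$ vertices formed by the entries of $X_\infty$ of size at least $\varepsilon/n$ has at most $\delta n$ components.*

*Proof.* We first count the possible graphs. A tight graph is determined by the increments of $\varphi$ along the $s$ horizontal grid lines and one vertical line. By convexity and (6), each line gives a nondecreasing sequence of $s-1$ integers in $[0,s-1]$. There are thus at most $\binom{2s-2}{s-1}^{s+1}\le4^n$ tight graphs. By (5), they have at most $64^n$ spanning subgraphs in total.

Fix such a subgraph $\Gamma$ with more than $\delta n$ components. Parametrize $(a,b)$ by $N=2n-2$ masses, omitting one row and one column. The density of $(A,B)$ is at most $e^{2n/\sigma}$ times that of $(\xi,\xi')$. Hence $(a,b)$ has density at most

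$$
e^{2n/\sigma}((n-1)!)^2\le e^{2n/\sigma}N!.
$$

Let $q\ge\delta n-2$ be the number of components of $\Gamma$ that avoid both omitted vertices. In each of them, replace one coordinate by the component's imbalance, its row mass minus its column mass. This change of variables has determinant $\pm1$.

If $\Gamma$ is the graph in the statement, the entries outside it have total mass at most $4\varepsilon$ by (5). The $q$ imbalances then have $\ell_1$ norm at most $8\varepsilon$. The other coordinates are nonnegative and sum to at most two. This event has probability at most

$$
e^{2n/\sigma}N!\,\frac{(16\varepsilon)^q}{q!}\,\frac{2^{N-q}}{(N-q)!}\le e^{2n/\sigma}16^n(8\varepsilon)^{\delta n-2}.
$$

For small $\varepsilon$, a union bound over $\Gamma$ proves the lemma. ∎

### C.4 Completion of the proof

**The limit.** Choose $c_2\in(0,1)$ with $j\ge2c_2n$ for large $n$, and apply Lemma C.3 with $\delta=c_2$. With probability $1-O(1/n)$, the sample is regular, more than $j$ cycles are bright, and the graph of Lemma C.3 has at most $c_2n$ components.

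By (9), this graph contains $j$ disjoint cycles, so it has at least $2n-c_2n+j$ edges. Therefore

$$
X_\infty\text{ has at least }(2+c_2)n\text{ entries of size at least }\varepsilon/n. \tag{12}
$$

The rest of the argument is deterministic on this event. Put $\mu=1/(8K)$, fix an integer $L>15/\mu$, and set $\beta_*=L^{-2}$.

**The range $\beta\le\beta_*$.** We claim that $X=X_\beta$ satisfies $\operatorname{tail}_{3n}(X)>1/4$. Otherwise, the entries of size at least $1/(12n)$ carry mass at least $1/2$. Take a maximal matching among these entries. Its endpoints cover them, so by (8) it has at least $\mu n$ edges.

Divide the range of $x+y$ into at most $9n/L^2$ squares of side $L$. By Cauchy–Schwarz, at least $(\mu^2L^2/9-1)n>24n$ ordered pairs of distinct matching edges $(x,y),(x',y')$ have their sums in the same square. For each such pair,

$$
(x-x')\cdot(y-y')\le\tfrac14|x+y-x'-y'|^2\le L^2/2 .
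$$

Identity (2) then gives

$$
\tfrac12(X_{xy'}+X_{x'y})\ge\frac{e^{-1/4}}{12n}\ge\frac1{24n}.
$$

Distinct ordered pairs give distinct entries $(x,y')$. Summing yields $\|X\|_1>1$, a contradiction.

**The range $\beta_*\le\beta<\infty$.** Let $\operatorname{Ent}$ denote Shannon entropy. An entry is determined by $x+y$ and its offset. By (4) and the inequality $-p\log p\le\sqrt p$,

$$
\operatorname{Ent}(X_\beta)\le\log(4n)+\sum_{z\in\mathbb Z^2}e^{-\beta_*|z|^2/4}.
$$

On the other hand, $\operatorname{Ent}(X_\infty)\ge\operatorname{Ent}(a)\ge-\log\|a\|_2^2\ge\log(n/K)$.

The two plans have the same marginals and $X_\infty$ is optimal, so

$$
\langle X_\infty-X_\beta,\log X_\beta\rangle=\beta\sum_{x,y}(X_\infty-X_\beta)_{xy}\,x\cdot y\ge0 .
$$

It follows that $\operatorname{KL}(X_\infty\|X_\beta)\le\operatorname{Ent}(X_\beta)-\operatorname{Ent}(X_\infty)\le K_1$ for a constant $K_1>0$.

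Write this divergence as a sum of the nonnegative terms $p\log(p/q)-p+q$, and put $\tau=2K_1/(c_2\varepsilon)$. If an entry counted in (12) has value below $e^{-1-\tau}\varepsilon/n$ in $X_\beta$, it contributes at least $\tau\varepsilon/n$. There are thus at most $c_2n/2$ such entries.

Hence $X_\beta$ has at least $(2+c_2/2)n$ entries of size at least $e^{-1-\tau}\varepsilon/n$. The two ranges and (12) prove the theorem for any sufficiently small $c\le c_2\varepsilon e^{-1-\tau}/4$. ∎

## D Proof of Theorem 4.4

Let $X=X_\beta$, let $Y$ be its truncation to $\Pi$, and put $Z=X-Y$. At the vector $(f,-g)$, the quadratic forms of $\mathcal H(X)$ and $\mathcal H(Y)$ are

$$
Q_X=\sum X_{xy}(f_x-g_y)^2,\qquad
Q_Y=\sum Y_{xy}(f_x-g_y)^2+\sum Z_{xy}(f_x^2+g_y^2).
$$

Since $X>0$ and $Z\ne0$, the form $Q_Y$ is positive definite. Let $0=\lambda_1<\lambda_2\le\dots\le\lambda_{2n}$ be the eigenvalues of $Q_X$ relative to $Q_Y$. Then $r(\beta,\Pi)=\max_{i\ge2}|1-\lambda_i|$.

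**Part (i).** Regard $X$ as the law of $(x,y)$. Take $f_x=x_1$ and $g_y=\mathbb E[x_1\mid y]$.

To bound $Q_X$, define $F(y)=\beta^{-1}\log\sum_xu_xe^{\beta x\cdot y}$ for all $y\in\mathbb Z^2$. If $x,x'$ are conditionally independent given $y$, then

$$
\mathbb E\big[e^{\beta(x_1-x_1')}\mid y\big]=\exp\big(\beta[F(y+e_1)-2F(y)+F(y-e_1)]\big).
$$

Jensen's inequality and the symmetry of $x_1-x_1'$ give

$$
\mathbb E\big[|x_1-x_1'|\mid y\big]\le\beta^{-1}\log2+F(y+e_1)-2F(y)+F(y-e_1).
$$

First differences of $F$ lie in $[0,s-1]$, so the second differences sum to at most $s-1$ along each horizontal line. For $\beta\ge1$, the right side therefore sums to at most $2n$ over $y\in G$. Using $b_y\le\kappa/n$ and $\operatorname{Var}(x_1\mid y)\le\frac s2\mathbb E[|x_1-x_1'|\mid y]$, we obtain $Q_X(f,g)\le\kappa s$.

To bound $Q_Y$, put $\rho=\varepsilon s/(8\kappa)$. If $\rho<1/2$, the claimed lower bound is negative and there is nothing to prove. Otherwise, for any real $\alpha$, at most $4\rho$ integers $x_1$ satisfy $|x_1+\alpha|<\rho$. Each value of $x_1$ carries mass at most $\kappa/s$, so together they carry at most $\varepsilon/2$. Since $\|Z\|_1\ge\varepsilon$,

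$$
Q_Y(f+\alpha,g+\alpha)\ge\frac{\varepsilon\rho^2}{2}=\frac{\varepsilon^3s^2}{128\kappa^2}.
$$

Adding $\alpha$ does not change $Q_X$. The Courant–Fischer principle on the span of $(f,g)$ and the constants gives $\lambda_2\le128\kappa^3/(\varepsilon^3s)$.

**Part (ii).** With probability at least $1-2/n$, all noise variables are at most $2\log n$. On a regular sample this gives $\kappa=O_\sigma(\log n)$. Combine part (i) with Theorem 4.2.

**Part (iii).** An eigenvector $(f,g)$ with $i\ge2$ is $Q_Y$-orthogonal to the constants, so $\sum Z_{xy}(f_x+g_y)=0$. Let $\omega$ be the difference between the largest and smallest of its $2n$ coordinates. The orthogonality relation shows that every coordinate has modulus at most $\omega$.

The plans $X_\beta$ converge to a plan with connected support. Hence $Q_X(f,g)\ge c'\omega^2$ for all large $\beta$, with $c'=c'(a,b)>0$. By Theorem 4.3,

$$
|Q_Y-Q_X|=2\Big|\sum Z_{xy}f_xg_y\Big|\le6e^{-\beta/2}\omega^2 .
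$$

Therefore $|\lambda_i^{-1}-1|\le6e^{-\beta/2}/c'$ for every $i\ge2$, which proves the claim. ∎
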